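# How many features does simultaneous off-the-grid learning select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a collection of signals, finite or not, fitted jointly by mixtures of at most $K$ features from a continuous dictionary. The fit is the Group-Nonlinear-Lasso, whose penalty is an $(\ell_1,L^p)$ norm with $p\in[1,2]$. We ask how large $K$ must be before it stops constraining the estimator, and how this size depends on the number of signals. The answer is governed by the arithmetic of the conjugate exponent $q$. If $q$ is an even integer, the size is bounded independently of the number of signals. For any other $p>1$ and any smooth dictionary, a continuum of signals may require infinitely many features, and stopping at $K$ features costs $K^{-2q}$, a rate that we show to be exact. Our main result concerns $n$ independent stationary Gaussian signals and a low-pass dictionary. For $1<p<2$ with $q$ not an even integer, the number of selected features is $n^{(p-1)/(p+1)}$, up to logarithmic factors.

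**Keywords:** continuous dictionary; degrees of freedom; group-nonlinear-lasso; multi-task learning; off-the-grid methods; representer theorem.

## 1. Introduction

Signals recorded on similar objects are often analysed together, in the hope that a short list of features will describe them all. Mixed-norm penalties are designed to produce such a list. When the features come from a finite dictionary, the list is never longer than the dictionary. Off the grid there is no such ceiling, and each new signal might bring new features.

We study the length of this list as the number of signals grows. Two penalties that are arbitrarily close to each other can behave quite differently.

### 1.1. Model and method

We work in the setting of Butucea, Delmas, Dutfoy and Hardy (2022), with observations in the Euclidean space $\mathbb R^T$. The dictionary is a family of unit vectors $(\phi(\theta),\theta\in\Theta)$ with a one-dimensional parameter. The signals are indexed by a probability space $(\mathcal Z,\nu)$; another total mass would only rescale the tuning parameter.

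Given $Y\in L^2(\nu,\mathbb R^T)$, $\kappa>0$, $p\in[1,2]$ and an integer $K$, the Group-Nonlinear-Lasso solves

$$
V_K=\inf_{B\in L^2(\nu,\mathbb R^K),\ \vartheta\in\Theta^K}\ \frac12\int\Big|Y-\sum_{k=1}^KB_k\,\phi(\theta_k)\Big|^2d\nu+\kappa\sum_{k=1}^K\|B_k\|_{L^p(\nu)} .\tag{1}
$$

The sequence $V_K$ decreases to a limit $V_\infty$. Our object of study is

$$
\hat K=\min\{K\ge0:\ V_K=V_\infty\}\in\mathbb N\cup\{\infty\}.
$$

For $K\ge\hat K$ the bound $K$ is inactive, and $\hat K$ is the number of features in the sparsest solution of (1).

The bound $K$ was introduced in the work just cited to force an atomic solution. It does not enter the prediction bounds proved there, so it may be taken as large as one likes. We ask what happens when one does so. Does $\hat K$ stay bounded as signals are added? If not, how fast does it grow?

### 1.2. Previous work

For $n$ signals, the convex representer theorems of Boyer et al. (2019) and Bredies and Carioni (2020) give $\hat K\le nT$. For $p=2$, Shenouda et al. (2024) prove $\hat K\le\min(nT,T^2)$, and the bound $T(T+1)/2$ follows from a classical argument in optimal design (Pukelsheim, 1993). Exponents $1<p<2$ can perform better when supports are only partly shared (Vogt and Roth, 2012). For these exponents we know of no published bound better than $nT$. Exact support recovery results, such as those of Golbabaee and Poon (2022), require small noise and a non-degenerate certificate.

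For vector-valued mixtures, Maurey's sampling argument approximates the fit within $K^{-1/2}$ (Korolev, 2022; Shenouda et al., 2024). Faster rates for smooth dictionaries come from stratified sampling with matched moments, an idea of Bourgain and Lindenstrauss (1988) developed by Siegel and Xu (2024). We use it in Section 5. Lower bounds by orthogonal expansion go back to Bourgain, Lindenstrauss and Milman (1989). The exceptional role of even integers is familiar from the theory of $L^q$ isometries (Rudin, 1976).

With random data, the number of atoms of an estimator has been studied in a few other problems. Meyer and Woodroofe (2000) use Stein's formula to show that isotonic regression has $O(n^{1/3})$ pieces on average. Polyanskiy and Wu (2020) show that the maximum likelihood estimator of a subgaussian Gaussian mixture has $O(\log n)$ atoms. We borrow the idea of counting through Stein's formula from the former; see also Zou, Hastie and Tibshirani (2007).

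### 1.3. Contributions

We determine the exponents for which $\hat K$ is bounded independently of the signals. They are $p=2,\frac43,\frac65,\frac87,\dots$ For the other $p>1$ we find the exact worst-case rate of convergence of $V_K$.

Our main contribution is the growth exponent of $\hat K$ for Gaussian signals, with matching upper and lower bounds. In contrast with isotonic regression or the Lasso, the degrees of freedom of the fit are here of order $n$, far larger than $\hat K$. We isolate $\hat K$ in a difference of two divergences, and we control this difference as an empirical process.

### 1.4. Organization of the paper and notation

Section 2 lists the assumptions and Section 3 states the results. Section 4 rewrites (1) as a problem on positive measures and introduces its certificates. Sections 5 and 6 prove the two theorems.

**Notation.** We set $q=p/(p-1)$ and $\mathcal K(\theta,\theta')=\langle\phi(\theta),\phi(\theta')\rangle$. The uniform probability on $\Theta$ is $d\theta$, and the standard Gaussian law on $\mathbb R^T$ is $\gamma$. The constants in $\lesssim$ and $\asymp$ depend on the dictionary and on $p$. In Section 6 they also depend on $\kappa$ and on the covariance of the signals.

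## 2. Assumptions on the model

**Assumption 2.1 (Regularity).** The set $\Theta$ is a compact interval of positive length or a circle. The map $\phi:\Theta\to\mathbb R^T$ is of class $\mathcal C^2$, with $|\phi|=1$ and $\phi'\neq0$ everywhere.

Our second theorem concerns band-limited spike deconvolution.

**Assumption 2.2 (Low-pass dictionary).** We have $\Theta=\mathbb R/2\pi\mathbb Z$, $T=2f_c+1$ with $f_c\geq1$, and

$$
\phi(\theta)=(a_0,\ a_1\cos\theta,\ a_1\sin\theta,\ \dots,\ a_{f_c}\cos f_c\theta,\ a_{f_c}\sin f_c\theta),\qquad a_k>0,\quad \textstyle\sum_k a_k^2=1 .
$$

This implies Assumption 2.1. Moreover $\mathcal K(\theta,\theta')=\sum_k a_k^2\cos k(\theta-\theta')$, so that $1-\mathcal K(\theta,\theta')^2\gtrsim\operatorname{dist}(\theta,\theta')^2$. There are orthogonal matrices $S_t$ such that $\phi(\theta+t)=S_t\phi(\theta)$.

**Assumption 2.3 (Stationary Gaussian signals).** The measure $\nu$ is uniform on $\{1,\dots,n\}$. The signals $Y_1,\dots,Y_n$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is invertible and commutes with every $S_t$.

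**Example 2.4.** White noise satisfies Assumption 2.3. So does the mixture model $Y_i=\sum_{k=1}^sB^\star_k(i)\phi(2\pi k/s)+W_i$ with $s\ge T$, i.i.d. centered Gaussian amplitudes, and independent white noise of any level.

## 3. Main results

### 3.1. General bounds on the number of features

**Theorem 3.1.** *Let Assumption 2.1 hold and let $p\in(1,2]$.*

*(i) If $q$ is an even integer, then for all $\nu$, $Y$ and $\kappa$,*
$$\hat K\le\dim\operatorname{span}\{\phi(\theta)^{\otimes q}:\theta\in\Theta\}\le\binom{T+q-1}{q}.$$

*(ii) For all $\nu$, $Y$ and $\kappa$ we have $V_K-V_\infty=O(K^{-2q})$. Moreover, uniformly in $\nu$, $Y$, $\kappa$ and $K\ge1$,*
$$V_K-V_\infty\lesssim\|Y\|_{L^{2q-2}(\nu)}^{2q+2}\,(\kappa K)^{-2q}.$$

*(iii) Suppose that $q$ is not an even integer and that $\nu$ is non-atomic. For every $\kappa$ there are $c>0$ and an observation $Y$, with all moments finite, such that $V_K-V_\infty\ge cK^{-2q}$ for all $K\geq1$. In particular $\hat K=\infty$.*

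**Remark 3.2 (On the bound $K$).** If $p>1$ and $K<\hat K$, every solution of (1) uses all of its $K$ features; see the end of Section 4.1. In case (iii), the number of features returned is thus whatever bound the user has chosen.

### 3.2. Explicit bounds for a finite number of Gaussian signals

Set $\kappa_q=(\mathbb E|\langle Y_1,\phi(0)\rangle|^q)^{1/q}$. If $\kappa>\kappa_q$, the estimator is zero with probability tending to one, by Proposition 4.2 and the uniform law of large numbers. We treat all smaller values of $\kappa$.

**Theorem 3.3.** *Let Assumptions 2.2 and 2.3 hold. Let $p\in(1,2)$ be such that $q$ is not an even integer, and let $0<\kappa<\kappa_q$. There is a constant $C$, depending on $\phi,\Sigma,p,\kappa$, such that for all large $n$,*

$$
\mathbb P\Big(\hat K\ge n^{\frac{p-1}{p+1}}(\log n)^{-C}\Big)\ge1-n^{-2}
\qquad\text{and}\qquad
\mathbb E\,\hat K\le n^{\frac{p-1}{p+1}}(\log n)^{C}.
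$$

*In particular, $\log\hat K/\log n\to(p-1)/(p+1)$ in probability.*

**Remark 3.4 (Comparison of the exponents).** If $q$ is an even integer, Theorem 3.1(i) gives $\hat K\le2qf_c+1$ for every $n$. Up to logarithms, the orders are as follows.

| $p$ | $1$ | $6/5$ | $5/4$ | $4/3$ | $3/2$ | $5/3$ | $2$ |
|---|---|---|---|---|---|---|---|
| $\hat K$ | $n$ | bounded | $n^{1/9}$ | bounded | $n^{1/5}$ | $n^{1/4}$ | bounded |

**Remark 3.5 (The case $p=1$).** Take $\kappa=1$ by scaling. Without the bound $K$ the signals are fitted separately, so $\hat K\le nT$. Signal $i$ can only use features in $C_i=\{\theta:|\langle X_i,\phi(\theta)\rangle|=1\}$, where $X_i$ is its residual and $|X_i|\le|Y_i|$.

Let $E=\{y:\sup_\theta|\langle y,\phi(\theta)\rangle|>1,\ |y|<1/a_0\}$, which is open, non-empty and invariant under the $S_t$. If $Y_i\in E$, the fit is non-zero. The set $C_i$ is then finite, since $\langle X_i,\phi\rangle$ cannot be the constant $\pm1$. By stationarity and independence, these finite sets are almost surely disjoint. Hence $\hat K\ge\operatorname{Card}\{i:Y_i\in E\}$, which is of order $n$.

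**Remark 3.6 (Scope).** Theorem 3.3 does not describe the regime of a few well-separated spikes with $\kappa$ above the noise level. We do not know whether the logarithmic factors can be removed.

## 4. Certificates

From now on $p>1$ and $\kappa=1$. Indeed, dividing $Y$ and $B$ by $\kappa$ divides $V_K$ by $\kappa^2$ and does not change $\hat K$. We write $\psi(t)=|t|^{q-2}t$.

### 4.1. Reduction to positive measures

The following reformulation is standard for $p=2$ (Steffens, Pesavento and Pfetsch, 2018). For a finite signed measure $m$ and a finite positive measure $\mu$ on $\Theta$, let

$$
G_m(x)=\frac1q\int|\langle x,\phi\rangle|^q\,dm,\qquad
f_\mu(y)=\frac{\mu(\Theta)}q+\max_{x\in\mathbb R^T}\Big\{\langle y,x\rangle-\frac{|x|^2}2-G_\mu(x)\Big\},
$$

and set $F(\mu)=\int f_\mu(Y)\,d\nu$.

The maximizer $x_\mu(y)=\nabla f_\mu(y)$ is the inverse of the $\mathcal C^1$ diffeomorphism $\Psi_\mu(x)=x+\nabla G_\mu(x)$. The Jacobian $A_\mu=I+\nabla^2G_\mu$ satisfies

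$$I\preceq A_\mu(x)\preceq\Lambda_\mu(x)I,\qquad \Lambda_\mu(x)=1+(q-1)\mu(\Theta)|x|^{q-2}.$$

Let $\Pi_\mu$ be the projection on the span of $\phi(\operatorname{supp}\mu)$. On this span $G_\mu^{1/q}$ is a norm. Since $\langle \Pi_\mu x,\nabla G_\mu(x)\rangle=\langle x,\nabla G_\mu(x)\rangle=qG_\mu(x)\ge0$, the point $x=x_\mu(y)$ satisfies

$$
|x|\le|y|,\qquad|\nabla G_\mu(x)|\le|y|,\qquad qG_\mu(x)\le|y|^2,\qquad|\Pi_\mu x|^{q-1}\le C_\mu|y|.\tag{2}
$$

**Lemma 4.1.** *Let $\mu,\mu'$ be positive, $m=\mu'-\mu$ and $x=x_\mu(y)$. Then $|x_{\mu'}(y)-x|\le|\nabla G_m(x)|$, and*

$$
f_{\mu'}(y)=f_\mu(y)+\frac{m(\Theta)}q-G_m(x)+R_{\mu,\mu'}(y),\qquad
\frac{|\nabla G_m(x)|^2}{2\Lambda_{\mu'}(y)^2}\le R_{\mu,\mu'}(y)\le\frac{|\nabla G_m(x)|^2}2 .
$$

*Proof.* The function maximized in $f_{\mu'}(y)$ is $1$-strongly concave, and its gradient at $x$ is $-\nabla G_m(x)$. The term $R_{\mu,\mu'}(y)$ is its maximum minus its value at $x$. This gives both upper bounds, as well as $R_{\mu,\mu'}(y)\ge|x_{\mu'}(y)-x|^2/2$. The lower bound follows because the gradient is $\Lambda_{\mu'}(y)$-Lipschitz on the ball of radius $|y|$, which contains both points. ∎

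The certificate attached to $\mu$ is the function $(z,\theta)\mapsto\langle x_\mu(Y(z)),\phi(\theta)\rangle$. We set

$$g_\mu(\theta)=\int|\langle x_\mu(Y),\phi(\theta)\rangle|^q\,d\nu .$$

**Proposition 4.2.** *The function $F$ is convex. Its minimum over positive measures with at most $K$ atoms is $V_K$, and its minimum over all positive measures is $V_\infty$. A measure $\mu$ attains $V_\infty$ if and only if $g_\mu\le1$ on $\Theta$ and $g_\mu=1$ $\mu$-almost everywhere. In that case, for every positive $\mu'$,*

$$
F(\mu')-F(\mu)=\frac1q\int(1-g_\mu)\,d\mu'+\int R_{\mu,\mu'}(Y)\,d\nu.\tag{3}
$$

*Proof.* As a maximum of affine functions, $f_\mu(y)$ is convex in $\mu$. We have $0\le f_\mu(y)-\mu(\Theta)/q\le|y|^2/2$. So $F$ is coercive, and it is weakly continuous by dominated convergence. Both minima are therefore attained, and the second is the limit of the first as $K\to\infty$.

Given $(B,\vartheta)$, put $w_k=\|B_k\|_{L^p(\nu)}$, discard the indices with $w_k=0$, and let $\mu=\sum_kw_k\delta_{\theta_k}$. Young's inequality gives, for all $x$,

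$$
\langle Y,x\rangle-\tfrac12|x|^2-G_\mu(x)\le\tfrac12\Big|Y-\sum_kB_k\phi(\theta_k)\Big|^2+\tfrac1p\sum_kw_k^{1-p}|B_k|^p .
$$

Hence $F(\mu)$ is at most the criterion in (1).

Conversely, given $\mu=\sum_kw_k\delta_{\theta_k}$, put $X=x_\mu(Y)$ and $B_k=w_k\psi(\langle X,\phi(\theta_k)\rangle)$, which lies in $L^2(\nu)$ by (2). The residual is $X$, and $\|B_k\|_{L^p(\nu)}=w_kg_\mu(\theta_k)^{1/p}\le w_k(1/q+g_\mu(\theta_k)/p)$. So the criterion is at most
$$\mu(\Theta)/q+\int\big(\tfrac12|X|^2+(q-1)G_\mu(X)\big)d\nu=F(\mu).$$

If $g_\mu$ satisfies the stated conditions, Lemma 4.1 gives (3), so $\mu$ is optimal. Suppose now that $\mu$ is optimal. For any positive $\mu_t$, Lemma 4.1 with base point $\mu_t$ gives $\int(1-g_{\mu_t})\,d(\mu-\mu_t)\le0$. Taking $\mu_t=\mu+t\delta_\theta$ and $t\downarrow0$, Fatou's lemma yields $g_\mu(\theta)\le1$. Taking $\mu_t=(1-t)\mu$, dominated convergence and (2) yield $\int(1-g_\mu)\,d\mu\le0$. ∎

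The last paragraph only used competitors with at most one more atom than $\mu$. This proves Remark 3.2.

### 4.2. An energy on signed measures

Let $\mathcal E(m)=\int|\nabla G_m|^2d\gamma$.

**Proposition 4.3.** *Suppose that $q$ is not an even integer. There are positive numbers $b_l\asymp l^{-q-1/2}$ such that*

$$
\mathcal E(m)=\sum_{l\ge1}b_l\iint\mathcal K^{2l}\,dm\,dm.\tag{4}
$$

*Let $\mu$ be a positive measure with mass at least $c_0>0$ and density at most $C_0$. There is $c=c(\phi,q,c_0,C_0)>0$ such that $\mathcal E(\mu'-\mu)\ge cK^{-2q}$ for every $K\geq 1$ and every positive $\mu'$ with at most $K$ atoms.*

*Proof.* Let $\zeta$ be standard normal and $I_r=\mathbb E[\psi(\zeta)\mathrm{He}_r(\zeta)]$, where $\mathrm{He}_r$ are the Hermite polynomials. Then $I_r=0$ for even $r$, and $I_1>0$. From $t\psi'(t)=(q-1)\psi(t)$, the relation $t\,\mathrm{He}_r=\mathrm{He}_{r+1}+r\,\mathrm{He}_{r-1}$ and integration by parts, we get $I_{r+2}=(q-1-r)I_r$.

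Since $\nabla G_m(x)=\int\psi(\langle x,\phi\rangle)\phi\,dm$, Mehler's formula gives (4) with $b_l=I_{2l-1}^2/(2l-1)!$. Moreover

$$
\frac{b_{l+1}}{b_l}=\frac{(2l-q)^2}{2l(2l+1)}=1-\frac{q+1/2}{l}+O(l^{-2}).
$$

This ratio never vanishes, whence $b_l\asymp l^{-q-1/2}$.

Let $m=\mu'-\mu$, $W=\mu'(\Theta)$ and $E_l=\iint\mathcal K^{2l}dm\,dm=|\int\phi^{\otimes 2l}dm|^2\ge0$. If $W<c_0/2$, taking the trace of $\int\phi\phi^\top dm$ gives $E_1\ge c_0^2/(4T)$, which suffices.

Assume that $W\ge c_0/2$. The set $\Theta$ is covered by finitely many arcs on which $\phi$ is bi-Lipschitz, and $1-\mathcal K(\theta,\theta')^2\ge\frac12\min_\pm|\phi(\theta)\pm\phi(\theta')|^2$. Therefore $\sup_\theta\int\mathcal K(\theta,\theta')^{2l}d\theta'\lesssim l^{-1/2}$. Keeping only the diagonal of $\mu'\otimes\mu'$, we find for $l\ge C'K^2$ that

$$E_l\ge W^2/K-CWl^{-1/2}\ge W^2/(2K).$$

We conclude since $\sum_{l\ge C'K^2}b_l\asymp K^{1-2q}$. ∎

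## 5. Proof of Theorem 3.1

**Point (i).** When $q$ is even, $G_\mu$ and $\mu(\Theta)=\int|\phi|^qd\mu$ are linear functions of the tensor $\int\phi^{\otimes q}d\mu$. So $F(\mu)$ depends only on this tensor. By Carathéodory's theorem, the tensor of a minimizer is also that of a positive measure with the stated number of atoms.

**Point (ii).** Let $\mu$ minimize $F$ and put $X=x_\mu(Y)$. Fix $M=\lceil q\rceil$ and an integer $L\ge1$, and let $h$ be the length of $\Theta$ divided by $L$. Cutting at a regular grid and at the quantiles of $\mu$, write $\mu$ as a sum of at most $2L$ positive measures $\mu_c$. Each has mass at most $\mu(\Theta)/L$ and is carried by a closed interval $c$ of length at most $h$. These intervals have disjoint interiors and may be single points.

Consider the positive measures on $c$ that give the same integral as $\mu_c$ to every polynomial in $\phi$ of degree at most $M$. They form a compact convex set, whose extreme points have at most $\binom{T+M}{M}$ atoms. By Choquet's theorem there is a random extreme point $\mu_c'$ with mean $\mu_c$. Draw these independently and set $\mu'=\sum_c\mu_c'$. This measure has $O(L)$ atoms. Its mean is $\mu$, so it is almost surely carried by $\operatorname{supp}\mu\cap\{g_\mu=1\}$.

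Fix $|x|=1$ and put $\eta=\langle x,\phi\rangle$. Let $o_c\lesssim h$ be the oscillation of $\eta$ on $c$, and let $M_c=\max_c|\eta|$. On $c$, approximate $\psi(\eta)$ by $0$ if $M_c\le2o_c$, and otherwise by a Taylor polynomial in $\eta$ of degree $M-1$. The error $r_c$ satisfies

$$r_c\lesssim o_c^{q-1}\min(1,o_c/M_c)\lesssim h^{q-2}\,o_c\min(1,h/M_c).$$

Since $o_c^2\lesssim h\int_c\eta'^2d\theta$, we obtain

$$
\sum_cr_c^2\lesssim h^{2q-2}\int\frac{h\,\eta'^2}{h^2+\eta^2}\,d\theta=h^{2q-2}\int\eta'\,\big(\arctan(\eta/h)\big)'\,d\theta\lesssim h^{2q-2}.
$$

The last step is an integration by parts, using that $\eta'$ and $\eta''$ are bounded. Independence, moment matching and homogeneity now give, for all $x$,

$$\mathbb E|\nabla G_{\mu'-\mu}(x)|^2\lesssim\mu(\Theta)^2L^{-2q}\,|\Pi_\mu x|^{2q-2}.$$

Choose $L\asymp K$. By (3) and Lemma 4.1,

$$
V_K-V_\infty\lesssim K^{-2q}\mu(\Theta)^2\int|\Pi_\mu X|^{2q-2}d\nu .
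$$

When $K$ is too small to allow $L\ge1$, the choice $\mu'=0$ gives the same bound. The integral is finite by the last inequality in (2). The uniform bound follows from $|X|\le|Y|$ and $\mu(\Theta)=\int qG_\mu(X)\,d\nu\le\|Y\|_{L^2(\nu)}^2$.

**Point (iii).** Let $X:\mathcal Z\to\mathbb R^T$ have a centered isotropic Gaussian law, scaled so that $\int|\langle X,v\rangle|^qd\nu=1$ for unit vectors $v$. Put $\mu=d\theta$ and $Y=\Psi_\mu(X)$. Then $g_\mu\equiv1$, so $\mu$ is optimal.

A measure $\mu'$ attaining $V_K$ has mass at most $qF(0)$. Apply (3) and the lower bound of Lemma 4.1 on $\{|X|\le1\}$. Since $\nabla G_{\mu'-\mu}$ is homogeneous, this gives $V_K-V_\infty\gtrsim\mathcal E(\mu'-\mu)$. Proposition 4.3 concludes. ∎

## 6. Proof of Theorem 3.3

We first show that every minimizer of $F$ is close to an explicit measure with a smooth density. Proposition 4.3 then gives the lower bound. The same localization allows us to control the empirical process that appears in the upper bound.

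Note that $q>2$. Let

$$N=\big\lceil n^{1/(2q-1)}\big\rceil=\big\lceil n^{(p-1)/(p+1)}\big\rceil .$$

We write $a\prec b$ if $a\le(\log n)^Cb$ for large $n$, uniformly in the other variables. We denote by $P$ the law of $Y_1$ and by $P_n$ the empirical measure. "With high probability" means with probability $1-O(n^{-3})$.

The region $|y|>\log n$ contributes less than any power of $1/n$ to every moment of $P$. We may therefore truncate to $|y|\le\log n$ when applying concentration inequalities.

### 6.1. Fourier estimates

Let $\langle j\rangle=1+|j|$ and $m_j=\int e^{-ij\theta}dm$. Set

$$\|m\|_{b}^2=\sum_j\langle j\rangle^{2b}|m_j|^2,\qquad\|m\|_*=\sum_j\langle j\rangle^{-q}|m_j|.$$

For $d\in\{0,1,2\}$ put $w_x^{d}(\theta)=\nabla_x^d\,|\langle x,\phi(\theta)\rangle|^q/q$, so that $\nabla^dG_m(x)=\int w^d_x\,dm$.

**Lemma 6.1.** *The $j$-th Fourier coefficient of $w_x^d$ is $O(|x|^{q-d}\langle j\rangle^{d-q-1})$. Furthermore,*

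$$
|\nabla G_m(x)|\lesssim|x|^{q-1}\|m\|_*,\qquad\mathcal E(m)\asymp\|m\|_{-q}^2,\qquad\int|\nabla^2G_m|^2d\gamma\lesssim\|m\|_{1-q}^2 .
$$

*Proof.* Let $|x|=1$ and $b=q-d>0$. The trigonometric polynomial $\eta=\langle x,\phi\rangle$ has at most $2f_c$ complex zeros modulo $2\pi$. Let $\varrho(\theta)$ be the minimum of $1$ and the distance from $\theta$ to these zeros. On the open disc of center $\theta$ and radius $\varrho(\theta)$, the function $\eta$ does not vanish and $|\eta|\lesssim\varrho(\theta)$. So $w_x^d$ extends holomorphically to this disc, and its $M$-th derivative at $\theta$ is $O(\varrho^{b-M})$ by Cauchy's estimate.

Take $M>b+1$, $j\neq0$ and $h=\pi/|j|$. The $M$-th finite difference of $w_x^d$ with step $h$ is $O(h^b)$ where $\varrho\le2Mh$, and $O(h^M\varrho^{b-M})$ elsewhere. Its $L^1$ norm is thus $O(h^{b+1})$. Its $j$-th coefficient is $(-2)^M$ times that of $w_x^d$. This proves the first claim, and with it the bound on $|\nabla G_m(x)|$.

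The kernel $\int\langle w_x^d(\theta),w_x^d(\theta')\rangle\,\gamma(dx)$ depends only on $\theta-\theta'$. Hence the form $\int|\nabla^dG_m|^2d\gamma$ is diagonal in the $m_j$, and the two remaining upper bounds follow.

For the lower bound, the $j$-th coefficient of $\mathcal K(\cdot,0)^{2l}$ is the probability that a centered aperiodic random walk on $\mathbb Z$ with bounded steps is at $j$ at time $2l$. By the local limit theorem it is at least $cl^{-1/2}$ for $l\ge C\langle j\rangle^2$. By (4), the weight of $|m_j|^2$ in $\mathcal E(m)$ is at least $c\sum_{l\ge C\langle j\rangle^2}l^{-q-1}\gtrsim\langle j\rangle^{-2q}$. ∎

### 6.2. The limit problem

For $\mu=\tau\,d\theta$, the quantity $\mathbb E|\langle x_\mu(Y_1),\phi(\theta)\rangle|^q$ does not depend on $\theta$. It is continuous in $\tau$ and equals $\kappa_q^q>1$ at $\tau=0$. By (2) it is at most $\mathbb E|Y_1|^2/\tau$. Fix $\tau>0$ for which it equals $1$, and put $\mu^0=\tau\,d\theta$ and $X_i=x_{\mu^0}(Y_i)$.

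From now on $m=\mu-\mu^0$ and $R_\mu=R_{\mu^0,\mu}$. Lemma 4.1 gives

$$
F(\mu)-F(\mu^0)=-\int\xi\,dm+P_nR_\mu,\qquad\xi(\theta)=\frac1{qn}\sum_{i=1}^n\big(|\langle X_i,\phi(\theta)\rangle|^q-1\big).\tag{5}
$$

Let $\gamma_\Sigma$ be the density of $P$. Since $|\Psi_\mu(x)|\ge|x|$, the density of $x_\mu(Y_1)$ satisfies

$$
\gamma_\Sigma(\Psi_\mu(x))\det A_\mu(x)\lesssim e^{-c|x|^2}\qquad\text{whenever }\mu(\Theta)\le2\tau.\tag{6}
$$

Define

$$W_\mu(x)=\gamma_\Sigma(\Psi_\mu(x))\,\det A_\mu(x)\;A_\mu(x)^{-1},\qquad Q(m)=\int\langle\nabla G_m,W_{\mu^0}\nabla G_m\rangle\,dx.$$

The matrix $W_{\mu^0}$ is continuous, positive definite and $O(e^{-c|x|^2})$. As $\nabla G_m$ is homogeneous, $Q\asymp\mathcal E$. The form $Q$ is invariant under translations of $\Theta$. By Lemma 6.1,

$$Q(m)=\sum_j\lambda_j|m_j|^2\qquad\text{with}\qquad\lambda_j=\lambda_{-j}\asymp\langle j\rangle^{-2q}.$$

### 6.3. Quadratic approximation of the criterion

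For a constant $C_1$ to be chosen later, let $\mathcal M$ be the deterministic set of positive measures $\mu=\mu^0+m$ such that

$$
\sum_{|j|\le D}|m_j|^2\le(\log n)^{C_1}(D/N)^{2q-1}\qquad\text{for }1\le D\le N .
$$

For large $n$ these measures have mass at most $2\tau$. Let $\mathcal P_D$ be the partition of $\Theta$ into $D$ equal arcs.

**Lemma 6.2.** *For $\mu\in\mathcal M$ and $D\ge2N$,*

$$
\|m\|_{-q}+\|m\|_*\prec n^{-1/2},\qquad\|m\|_{1-q}\prec(N/n)^{1/2},
$$
$$
\sum_{|j|>D}\langle j\rangle^{-q}|m_j|\prec n^{-1/2}(N/D)^{q-1},\qquad\sum_{c\in\mathcal P_D}\mu(c)^2\prec N^{-1}.
$$

*Proof.* We use Wiener's positivity argument. The Fejér kernel $\Phi(t)=\sum_j(1-|j|/N)_+e^{ijt}$ is non-negative, and $\iint\Phi(\theta-\theta')\,d\mu\,d\mu\prec1$ by the definition of $\mathcal M$. Since $\Phi\gtrsim N$ on $[-\pi/N,\pi/N]$, the last bound follows.

Since $\mu$ is positive, inserting a factor $e^{ik(\theta-\theta')}$ cannot increase the modulus of this integral. So $\sum_{|j-k|\le N/2}|m_j|^2\prec1$ for every $k\in\mathbb Z$, and $\sum_{|j|\le D}|m_j|^2\prec D/N$ for $D\ge N$. The other bounds follow by summing over dyadic blocks of frequencies, using the Cauchy–Schwarz inequality and $n\asymp N^{2q-1}$. ∎

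We shall use Lemma 3.4.2 of van der Vaart and Wellner (1996). It states that if the functions $u$ of a class $\mathcal H$ satisfy $Pu^2<\delta^2$ and $|u|\le M$, then

$$
\mathbb E\sup_{u\in\mathcal H}n|(P_n-P)u|\lesssim\sqrt n\,\mathcal I+M\,\mathcal I^2/\delta^2,\qquad\mathcal I=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal H,L^2(P))}\,d\varepsilon,
$$

where $N_{[\,]}$ is the bracketing number.

We need the following consequence. Suppose that $|u|\prec M$ and $\|u\|_{L^2(P)}\prec\delta$ on $\mathcal H$. Suppose also that, for some $\beta>1/2$ and every $D=2^kN$ with $k\ge1$, the class is covered by $e^{CD\log D}$ brackets of size $\prec\delta(N/D)^\beta\log^2D$. Summing over $k$ gives $\mathcal I\prec\delta\sqrt N$, and hence

$$
\mathbb E\sup_{u\in\mathcal H}n|(P_n-P)u|\prec\delta\sqrt{nN}+MN.\tag{7}
$$

**Lemma 6.3.** *With high probability, $\sup_{\mu\in\mathcal M}|P_nR_\mu-Q(m)/2|\prec n^{-1}(N/n)^{1/2}\asymp N^{2-3q}$.*

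*Proof.* Let $\mu_t=\mu^0+tm$. The second derivative of $t\mapsto f_{\mu_t}(y)$ is $\langle\nabla G_m,A_{\mu_t}^{-1}\nabla G_m\rangle$ evaluated at $x_{\mu_t}(y)$. The change of variables $y=\Psi_{\mu_t}(x)$ gives

$$PR_\mu=\int_0^1(1-t)\int\langle\nabla G_m,W_{\mu_t}\nabla G_m\rangle\,dx\,dt .$$

Both $\Psi_{\mu_t}$ and $A_{\mu_t}$ are affine in $t$. Therefore $|W_{\mu_t}-W_{\mu^0}|\lesssim(|\nabla G_m|+|\nabla^2G_m|)e^{-c|x|^2}$. Homogeneity, the Cauchy–Schwarz inequality and Lemmas 6.1 and 6.2 yield

$$|PR_\mu-Q(m)/2|\lesssim\|m\|_*\|m\|_{-q}\|m\|_{1-q}\prec n^{-1}(N/n)^{1/2}.$$

Now let $|y|\le\log n$ and $x^0=x_{\mu^0}(y)$. Lemmas 4.1, 6.1 and 6.2 give $0\le R_\mu(y)\prec1/n$ and $|x_\mu(y)-x^0|\prec n^{-1/2}$. For $\mu,\mu'\in\mathcal M$, use $x_\mu(y)$ as a test point in the definition of $f_{\mu'}(y)$. This gives

$$
R_\mu(y)-R_{\mu'}(y)\le G_{\mu-\mu'}(x^0)-G_{\mu-\mu'}(x_\mu(y))\prec n^{-1/2}\|\mu-\mu'\|_* .
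$$

Round the coefficients $m_j$ with $|j|\le D$ to precision $D^{-q}$. By Lemma 6.2, this covers $\mathcal M$ by $e^{CD\log D}$ sets of $\|\cdot\|_*$-diameter $\prec n^{-1/2}(N/D)^{q-1}$.

So (7) applies to the truncated functions $R_\mu$, with $M=\delta=1/n$ and $\beta=q-1$. It bounds the expectation of $\sup_{\mathcal M}|(P_n-P)R_\mu|$ as claimed. By the bounded differences inequality, this supremum exceeds its mean by $\prec n^{-3/2}$ with high probability. ∎

### 6.4. Localization and the lower bound

Let $J=\lfloor N/\log n\rfloor$ and let $\xi_j$ be the Fourier coefficients of $\xi$. Define

$$
v(\theta)=\sum_{|j|\le J}\lambda_j^{-1}\xi_je^{ij\theta},\qquad\tilde\mu=(\tau+v)\,d\theta .
$$

For fixed $\theta$, the value $v(\theta)$ is an average of $n$ i.i.d. centered variables. By Lemma 6.1 they are $\prec J^q$ in absolute value after truncation. Their variance does not depend on $\theta$. By Parseval's formula it is therefore $\lesssim\sum_{|j|\le J}\langle j\rangle^{4q}\langle j\rangle^{-2q-2}\lesssim J^{2q-1}$.

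The supremum of $|v|$ is controlled by its values on a grid of $O(J)$ points. Since $J^{2q-1}\log n/n\to0$, Bernstein's inequality gives $\|v\|_\infty\le\tau/2$ with high probability. In particular $\tilde\mu$ is then a positive measure.

Next, apply Hoeffding's inequality to each $\xi_j$ with $|j|\le J$, and its Hilbert space version to the sequence $(\lambda_j^{-1/2}\xi_j)_{|j|>J}$. By Lemma 6.1, with high probability,

$$
|\lambda_j^{-1}\xi_j|\prec\langle j\rangle^{q-1}n^{-1/2}\quad(|j|\le J),\qquad\sum_{|j|>J}\lambda_j^{-1}|\xi_j|^2\prec\frac1{nJ}\prec N^{-2q}.\tag{8}
$$

Choose $r=(\log n)^{C_2}N^{-q}$, with $C_2\geq0$, so that the last sum is at most $r^2/16$. If $Q(\mu-\tilde\mu)\le r^2$, the first bound in (8) gives

$$\sum_{|j|\le D}|m_j|^2\prec D^{2q-1}/n+(D/N)^{2q}.$$

We can therefore fix $C_1$ so that every positive $\mu$ with $Q(\mu-\tilde\mu)\le r^2$ lies in $\mathcal M$.

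Let $\Omega$ be the event on which the preceding bounds and that of Lemma 6.3 hold, and $\max_i|Y_i|\le\log n$. For large $n$ we have $\mathbb P(\Omega^c)\le n^{-2}$. On $\Omega$, let $\mu$ be positive with $Q(\mu-\tilde\mu)=r^2$. By (5), Lemma 6.3 and the definition of $v$,

$$
F(\mu)-F(\tilde\mu)\ge\frac{r^2}2-\Big|\sum_{|j|>J}\xi_j\overline{(\mu-\tilde\mu)_j}\Big|-(\log n)^CN^{2-3q}\ge\frac{r^2}4-(\log n)^CN^{2-3q}.
$$

This is positive for large $n$ because $q>2$. By convexity, on $\Omega$ every minimizer $\hat\mu$ of $F$ satisfies

$$
Q(\hat\mu-\tilde\mu)<r^2\qquad\text{and}\qquad\hat\mu\in\mathcal M.\tag{9}
$$

The density of $\tilde\mu$ lies between $\tau/2$ and $3\tau/2$. If $\hat\mu$ has at most $K$ atoms, Proposition 4.3 and (9) give $K^{-2q}\lesssim r^2$. Hence $\hat K\ge N(\log n)^{-C}$ on $\Omega$, which is the lower bound.

### 6.5. Counting features through Stein's formula

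Write $\mathbf Y=(Y_1,\dots,Y_n)\in\mathbb R^{nT}$ and $\mathcal V(\mathbf Y)=nV_\infty=\min_\mu\sum_if_\mu(Y_i)$. By (1), $\mathcal V$ is the Moreau envelope of a norm. So it is convex with a $1$-Lipschitz gradient, and it is twice differentiable almost everywhere.

**Lemma 6.4.** *We have $\hat K\le nT$. If $\mathcal V$ is twice differentiable at $\mathbf Y$ and $\hat\mu$ is a minimizer with $\hat K$ atoms, then*

$$
\hat K\le\max_i\Lambda_{\hat\mu}(Y_i)\,\Big(\sum_{i=1}^n\Delta f_{\hat\mu}(Y_i)-\Delta\mathcal V(\mathbf Y)\Big),
$$

*where $\hat\mu$ is held fixed in the Laplacian $\Delta f_{\hat\mu}$.*

*Proof.* Let $\mu$ be a minimizer and $\hat X_i=x_\mu(Y_i)$. Set $\mathbf n(\theta)=\big(\psi(\langle\hat X_i,\phi(\theta)\rangle)\phi(\theta)\big)_{i\le n}$, so that $\mathbf Y=\hat{\mathbf X}+\int\mathbf n\,d\mu$. By Proposition 4.2, any positive $\mu'$ carried by $\{g_\mu=1\}$ is optimal for the data $\hat{\mathbf X}+\int\mathbf n\,d\mu'$, with the same residuals $\hat{\mathbf X}$.

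Carathéodory's theorem then gives $\hat K\le nT$. Take $\mu=\hat\mu$. The vectors $\mathbf n(\theta_k)$ at its atoms are linearly independent, since otherwise an atom could be removed.

The function $\mathbf y\mapsto\sum_if_{\hat\mu}(y_i)$ is of class $\mathcal C^2$, lies above $\mathcal V$ and touches it at $\mathbf Y$. Hence $\nabla\mathcal V(\mathbf Y)=\hat{\mathbf X}$, and $H=\nabla^2\mathcal V(\mathbf Y)$ satisfies $H\preceq\mathbf A^{-1}$, where $\mathbf A$ is block diagonal with blocks $A_{\hat\mu}(\hat X_i)$.

By the first paragraph, $\nabla\mathcal V(\mathbf Y+t\,\mathbf n(\theta_k))=\hat{\mathbf X}$ for all $t\ge0$. So $H$ vanishes on a subspace of dimension $\hat K$. Restricting the non-negative form $\mathbf A^{-1}-H$ to this subspace, we get $\operatorname{tr}(\mathbf A^{-1}-H)\ge\hat K/\|\mathbf A\|_{\rm op}$. ∎

Define

$$
s_\mu(y)=\Delta f_\mu(y)-\langle\Sigma^{-1}y,\nabla f_\mu(y)\rangle=\operatorname{tr}\big[A_\mu(x_\mu(y))^{-1}\big]-\langle\Sigma^{-1}y,x_\mu(y)\rangle,
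$$
$$
Z=\sum_is_{\mu^0}(Y_i)-\Delta\mathcal V(\mathbf Y)+\sum_i\langle\Sigma^{-1}Y_i,\nabla_i\mathcal V(\mathbf Y)\rangle .
$$

Gaussian integration by parts gives $Ps_\mu=0$ for every fixed $\mu$, and $\mathbb EZ=0$. Also $|Z|\lesssim n+|\mathbf Y|^2$. Since $\nabla_i\mathcal V(\mathbf Y)=\nabla f_{\hat\mu}(Y_i)$, Lemma 6.4 and (9) show that almost surely on $\Omega$,

$$(\log n)^{-C}\hat K\le Z+\sup_{\mu\in\mathcal M}n|(P_n-P)(s_\mu-s_{\mu^0})| .$$

Moreover $\mathbb E[Z\mathbf 1_\Omega]=-\mathbb E[Z\mathbf 1_{\Omega^c}]=O(1)$ by the Cauchy–Schwarz inequality, and $\mathbb E[\hat K\mathbf 1_{\Omega^c}]\le T/n$. The upper bound of Theorem 3.3 thus follows from the next lemma.

**Lemma 6.5.** *We have $\mathbb E\sup_{\mu\in\mathcal M}n|(P_n-P)(s_\mu-s_{\mu^0})|\prec N$.*

*Proof.* We truncate to $|y|\le\log n$, where $|s_\mu|\prec1$. We then check the conditions of (7) with $M=1$, $\delta=(N/n)^{1/2}$ and $\beta=q-3/2>1/2$.

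*Step 1: an envelope.* For $h=2\pi/D\le1$, let $\omega_h(x,\theta)=h/(h+|\langle x,\phi(\theta)\rangle|)$. We claim that for $\mu'\in\mathcal M$,

$$
\mathbb E\Big(\int\omega_h(x_{\mu'}(Y_1),\theta)\,\mu'(d\theta)\Big)^2\lesssim h\log^3D\sum_{c\in\mathcal P_D}\mu'(c)^2.\tag{10}
$$

By (6) we may replace $x_{\mu'}(Y_1)$ by an isotropic Gaussian vector $X$. Given $\langle X,\phi(\theta)\rangle$, the variable $\langle X,\phi(\theta')\rangle$ is Gaussian with standard deviation $\gtrsim\operatorname{dist}(\theta,\theta')$. Therefore

$$\mathbb E\big[\omega_h(X,\theta)\,\omega_h(X,\theta')\big]\lesssim h\log^2D\;\min\big(1,h/\operatorname{dist}(\theta,\theta')\big).$$

Summing over pairs of arcs and applying Schur's test gives (10).

We also record two elementary bounds. With $x=x_\mu(y)$ and $x'=x_{\mu'}(y)$,

$$
|s_\mu(y)-s_{\mu'}(y)|\prec|x-x'|+|\nabla^2G_\mu(x)-\nabla^2G_{\mu'}(x')|.\tag{11}
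$$

For real numbers with $|t-t'|\le\varepsilon$,

$$
\big||t|^{q-2}-|t'|^{q-2}\big|\lesssim\varepsilon\,(\varepsilon+|t'|)^{q-3}.\tag{12}
$$

*Step 2: the radius.* Take $\mu'=\mu^0$, so that $|x-x'|\prec n^{-1/2}$, and take $D=\lceil\sqrt n\rceil$. By (11) and (12),

$$|s_\mu(y)-s_{\mu^0}(y)|\prec n^{-1/2}+|\nabla^2G_m(x)|+\int\omega_h(x',\theta)\,\mu^0(d\theta).$$

By (6) and Lemmas 6.1 and 6.2, the second term has $L^2(P)$ norm $\lesssim\|m\|_{1-q}\prec\delta$. By (10), the third has norm $\prec n^{-1/2}$. So the radius of the class is $\prec\delta$.

*Step 3: the brackets.* Let $D\ge2N$ and $h=2\pi/D$, and let $\theta_c$ be the center of $c\in\mathcal P_D$. Consider the moments $\int_c((\theta-\theta_c)/h)^k\,d\mu$ for $c\in\mathcal P_D$ and $0\le k<\lceil q\rceil$. Split $\mathcal M$ into at most $e^{CD\log D}$ groups within which all these moments agree up to $h^q$. Fix a representative $\mu'$ of a group, and let $\mu$ be any member of that group.

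Let $|x'|\le\log n$, $\eta=\langle x',\phi\rangle$ and $d\in\{1,2\}$. There are two kinds of arcs.

- If $\min_c|\eta|\le h$, then $|w_{x'}^d|\prec h^{q-d}$ on $c$, and we approximate $w_{x'}^d$ by $0$.
- Otherwise the $k$-th derivative of $w^d_{x'}$ is $\prec|\eta|^{q-d-k}$ on $c$. We approximate $w^d_{x'}$ by its Taylor polynomial of degree $\lceil q\rceil-1$ in $(\theta-\theta_c)/h$, whose coefficients are $\prec1$.

In both cases the error is $\prec h^{q-d}\inf_c\omega_h(x',\cdot)$. Note also that $\sup_c\omega_h(x',\cdot)\prec\inf_c\omega_h(x',\cdot)$. Summing over the arcs, we get

$$
|\nabla^dG_{\mu-\mu'}(x')|\prec h^{q-d}\int\omega_h(x',\theta)\,\mu'(d\theta)+h^{q-1}.\tag{13}
$$

Now let $x=x_\mu(y)$ and $x'=x_{\mu'}(y)$. Lemma 4.1 and (13) with $d=1$ give $|x-x'|\prec h^{q-1}$. When $\varepsilon\prec h^{q-1}$ and $|t'|\le\log n$, the right side of (12) is $\prec h^{q-2}\cdot h/(h+|t'|)$. To see this, treat $|t'|\le h$ and $|t'|>h$ separately. It follows that $|\nabla^2G_\mu(x)-\nabla^2G_\mu(x')|$ also obeys the bound (13) with $d=2$. By (11),

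$$|s_\mu(y)-s_{\mu'}(y)|\prec h^{q-2}\int\omega_h(x_{\mu'}(y),\theta)\,\mu'(d\theta)+h^{q-1}.$$

The right side does not depend on $\mu$, so it defines one bracket for the whole group. By (10) and Lemma 6.2, the size of this bracket is

$$\prec h^{q-3/2}N^{-1/2}\log^2D\asymp\delta\,(N/D)^{q-3/2}\log^2D .$$

Thus (7) applies, and it gives the bound $\delta\sqrt{nN}+N=2N$ up to logarithmic factors. ∎

This completes the proof of Theorem 3.3.
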